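\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\q}{q}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\nnz}{nnz}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\title{Shifted CholeskyQR and the zeros of sparse QR factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we ask whether Shifted CholeskyQR3 returns sparse factors for a sparse matrix $X$. Many zeros of the exact factors arise in this algorithm only through cancellation, and perturbation theory bounds the computed entries there by $O(\uu\kappa)$, where $\uu$ is the unit roundoff and $\kappa=\kappa_2(X)$. Let $\norm{X}_2=1$, and assume the usual conditions on $\kappa$ and the shift $s$. We show that, for every pattern, the computed $R$-factor is $O(\uu)$ outside the symbolic Cholesky pattern of $X^\top X$, independently of $\kappa$, so this fill can be discarded. For patterns in block triangular form, we classify every structural zero of both factors by a graph criterion. A robust zero is always computed as $O(\uu)$. Every other zero can reach order $\uu\sqrt{s}\kappa$ in the standard model of rounding errors when $\kappa\gtrsim s^{-1/2}$. We bound all of them by $O(\uu+\uu\kappa\min\{1,s\kappa^2\})$, and prove that a $7\times5$ matrix attains this order in binary floating-point arithmetic of sufficiently high precision. For block triangular patterns, a small modification of the algorithm is stable and keeps every structural zero exactly.
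\end{abstract}

\section{Introduction}
QR factorization is a basic tool for solving least squares problems and building orthonormal bases, and in large applications the matrix to be factored is often sparse. The methods based on Householder reflections and Givens rotations have sparse versions, whose storage can be predicted from the positions of the nonzeros \cite{GH,CEG,GNP,GO}. CholeskyQR-type algorithms are attractive because they need little communication, but much less is known about how they treat a sparsity pattern.

\subsection{Review of CholeskyQR-type algorithms}
Let $X\in\mathbb{R}^{m\times n}$ have rank $n$. One pass of CholeskyQR computes the Cholesky factor $Y$ of $X^\top X$ and then $XY^{-1}$. Two passes give CholeskyQR2, whose rounding errors are analyzed in \cite{YNYF}. For ill-conditioned matrices, Fukaya et al.\ \cite{Shifted} put a pass with a shift $s$ in front. The result is Shifted CholeskyQR3 (SCholeskyQR3), shown in Algorithm~\ref{alg:3}.

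\begin{algorithm}
\caption{$[Q,R]=\mbox{SCholeskyQR3}(X)$}\label{alg:3}
\begin{algorithmic}[1]
\STATE $Y=\mbox{Cholesky}(X^\top X+sI)$, \quad $W=XY^{-1}$,
\STATE $Y_2=\mbox{Cholesky}(W^\top W)$, \quad $W_2=WY_2^{-1}$,
\STATE $Y_3=\mbox{Cholesky}(W_2^\top W_2)$, \quad $Q=W_2Y_3^{-1}$,
\STATE $Z=Y_3Y_2$, \quad $R=ZY$.
\end{algorithmic}
\end{algorithm}

The shift in \cite{Shifted} is $11(m+n+1)n\uu\norm{X}_2^2$. Fan, Guan and Qiao \cite{FGQ} replace $\norm{X}_2$ by the largest norm of a column. For a sparse $X$, Guan and Fan \cite{GF} take the smaller of that shift and
\begin{equation}\label{eq:gf}
s=11(m+n+1)\uu\cdot\nnz(X)\,c^2,\qquad c=\max_{i,j}|x_{ij}|,
\end{equation}
where $\nnz(X)$ is the number of nonzeros. Later work treats sketching for sparse matrices \cite{GF2}, matrix-free versions \cite{BMM} and mixed precision \cite{LF}.

\subsection{New considerations}
In \cite{GF}, the sparsity of the input is used to choose $s$, and the output is judged by orthogonality and residual. We ask whether the output is sparse as well.

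Take a lower bidiagonal $X\in\mathbb{R}^{(n+1)\times n}$. Both $R$ and $Y$ are bidiagonal, but $Z=RY^{-1}$ is in general a full triangular matrix. The zeros of $R=ZY$ therefore come from cancellation, which rounding errors disturb. Backward stability and the perturbation theory of QR factorization \cite{Sun} bound the resulting entries by $O(\uu\kappa_2(X))\norm{X}_2$. As far as we know, this is the best available estimate, and it says little for the matrices with $\kappa_2(X)$ close to $\uu^{-1}$ for which the shift was introduced.

The shift raises a second difficulty. In exact arithmetic, the first pass factors $X$ with $\sqrt{s}I$ appended below it. If some columns of $X$ occupy only as many rows as there are such columns, the exact factors have additional zeros \cite{CEG,HJOD}. The appended rows destroy this configuration, and the later passes have to restore the zeros.

\subsection{Our contributions in this work}
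We first fix the notation. The columns of a matrix $X$ are $x_1,\dots,x_n$, its pattern $\cP$ is the set of positions of its nonzeros, and $N_l=\{i:(i,l)\in\cP\}$. We write $M|_{\mathcal S}$ for $M$ with the entries outside $\mathcal S$ set to zero. For $M$ of full column rank, $\q(M)$ is the orthogonal factor that belongs to the triangular factor with positive diagonal. The exact factorization is $X=QR$, and computed quantities carry hats. We put
\[
\kappa=\kappa_2(X),\qquad \alpha=s/\norm{X}_2^2,\qquad \nu=n(m+n+1)\uu,
\]
\[
\omega=\norm{\hat Q^\top\hat Q-I}_F,\qquad \rho=\norm{\hat Q\hat R-X}_F,\qquad \tau=\omega\norm{X}_2+\rho .
\]
In the standard model, each operation has a relative error of at most $\uu$, and there is no underflow or overflow. A \emph{run} is an execution with any such errors. Products, Cholesky factorizations and substitutions use the conventional formulas. Unless stated otherwise, $C$, $c_0$, $c_1$, $c_2$ and the constants in $\lesssim$ and $\asymp$ are positive and absolute.

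\subsubsection{The zeros of the exact factors}
\begin{definition}[The symbolic structure]
Let $\Gamma_j$ be the bipartite graph on all rows and the columns $1,\dots,j$, with the edges given by $\cP$. Let $U_j$ be the set of rows in the connected component of column $j$ in $\Gamma_j$, and let
\[
\cF=\{(j,l): j\le l,\ U_j\cap N_l\ne\emptyset\}.
\]
\end{definition}

By the path theorem of \cite{RTL}, $\cF$ is the pattern predicted by symbolic Cholesky factorization of $X^\top X$. It is the storage used for $R$ in \cite{GH}.

\begin{definition}[Block triangular form]
$X$ is in \emph{block triangular form} if it is block upper triangular, all diagonal blocks except possibly the last are square, and each diagonal block is strong Hall. The last condition means that every nonempty proper set of $t$ columns of the block has nonzeros in at least $t+1$ rows of the block. We write $\bar M$ for the block diagonal part of $M$, $\cI(j)$ for the rows of the diagonal block containing column $j$, and $V_j$ for the set $U_j$ of the matrix $\bar X$. Finally,
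\[
\cQ=\{(i,j): i\in V_j\},\qquad \cR=\{(j,l): j\le l,\ V_j\cap N_l\neq\emptyset\}.
\]
\end{definition}

Every matrix of full column rank can be permuted to this form by the Dulmage--Mendelsohn decomposition \cite{PF}, and the order inside the blocks remains free. A strong Hall matrix is in this form in any order, with one block and $\cR=\cF$. By the results of Hare et al.\ \cite{HJOD} and Pothen \cite{Pothen}, $\cQ$ and $\cR$ are exactly the patterns of $Q$ and $R$ for generic values of the nonzeros. The positions outside $\cQ$, and the upper triangular positions outside $\cR$, are the \emph{structural zeros}.

\subsubsection{The zeros of the computed factors}
Some of our results use the settings
\begin{align}
11(m+n+1)\uu\norm{X}_F^2\le s&\le\norm{X}_2^2,\label{eq:s}\\
\nu(1+\alpha\kappa^2)&\le c_0,\label{eq:k}
\end{align}
where $c_0$ is sufficiently small. All the shifts above satisfy the lower bound in \eqref{eq:s}, and \eqref{eq:k} is, up to a constant, the range of $\kappa$ in \cite{Shifted,FGQ,GF}. Whenever we assume these settings, we consider runs in which the first Cholesky factorization is completed.

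\begin{theorem}[Fill outside the Cholesky pattern]\label{thm:1}
For any pattern and any completed run of SCholeskyQR3 with $\omega\le0.4$, we have $\hat q_{ij}=0$ for $i\notin U_j$, and
\[
\norm{\hat R-\hat R|_{\cF}}_F\le2\tau,\qquad \norm{\hat Q\,(\hat R|_{\cF})-X}_F\le4\tau .
\]
Under \eqref{eq:s} and \eqref{eq:k}, the run is completed, $\omega\le6\nu$ and $\tau\le C\nu\norm{X}_2$.
\end{theorem}

This settles the question for strong Hall matrices. With several blocks, there are two kinds of zeros.

\begin{definition}[Robust and fragile zeros]
Let $X$ be in block triangular form. A structural zero $(i,j)$ of $Q$ is \emph{fragile} if $i\in U_j\cap\cI(j)$. A structural zero $(j,l)$ of $R$ is \emph{fragile} if $N_l$ meets $U_j\cap\cI(j)$. All other structural zeros are \emph{robust}.
\end{definition}

Thus fragile zeros occur when two parts of a diagonal block, not yet connected inside that block, are connected through the rows of an earlier block.

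\begin{theorem}[Classification of the structural zeros]\label{thm:2}
Let $\cP$ be in block triangular form.

\emph{(a)} In any completed run with $\omega\le0.4$, the entries of $\hat Q$ at the robust zeros have Frobenius norm at most $\omega$, and those of $\hat R$ at most $2\tau$.

\emph{(b)} There is $c_{\cP}>0$, depending only on $\cP$, with the following property. For every fragile zero of $Q$ or $R$, every $0<s\le1$ and every $K$ with $(c_{\cP}\sqrt s)^{-1}\le K\le c_{\cP}/\uu$, there are a real matrix $X$ with pattern $\cP$, $c=1$ and $\kappa\le K$, and a run in the standard model, in which the computed entry has absolute value at least $c_{\cP}\uu\sqrt{s}K$.
\end{theorem}

For the shift \eqref{eq:gf} and $K$ of order $\uu^{-1}$, part (b) gives an entry of order $\sqrt{\uu}$ at any prescribed fragile zero. The next two theorems determine the worst case.

\begin{theorem}[Upper bounds for the fragile zeros]\label{thm:3}
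Let $X$ be in block triangular form and assume \eqref{eq:s} and \eqref{eq:k}. Then $\Phi=\norm{\hat Q-\hat Q|_{\cQ}}_F+\norm{\hat R-\hat R|_{\cR}}_F/\norm{X}_2$ satisfies
\begin{equation}\label{eq:cubic}
\Phi\le C\bigl(\nu+n^2\uu\kappa\min\{1,\sqrt n\,\alpha\kappa^2\}\bigr).
\end{equation}
If $Q$ has no two fragile zeros $(i,l)$ and $(i,j)$ with $l<j$ and $V_l\subseteq V_j$, then also
\begin{equation}\label{eq:mild}
\Phi\le C\bigl(\nu+n^2\uu\sqrt\alpha\,\kappa\bigr).
\end{equation}
\end{theorem}

\begin{theorem}[Sharpness in floating-point arithmetic]\label{thm:4}
Consider binary arithmetic with rounding to nearest and without fused multiply-add. There are $c_1,c_2>0$ such that the following holds. Let $s$ be a floating-point number and $\epsilon$ a power of two with
\[
1859\uu\le s\le c_1,\qquad \sqrt{\uu s}/c_1\le\epsilon\le c_1s^{1/3}.
\]
Then there is a floating-point number $\beta\in[3/4,1]$ for which
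\begin{equation}\label{eq:ex}
X=\begin{pmatrix}
\epsilon&1&1&1&0\\
0&1&0&0&1\\
0&\beta&0&0&0\\
0&0&0&0&1\\
0&0&1&1&0\\
0&0&1&1&0\\
0&0&0&\epsilon&0
\end{pmatrix}
\end{equation}
satisfies \eqref{eq:s}, \eqref{eq:k} and $\kappa\asymp1/\epsilon$, SCholeskyQR3 is completed, and at the fragile zeros $(2,4)$ of $Q$ and $(4,5)$ of $R$,
\[
\min\{|\hat q_{24}|,|\hat r_{45}|\}\ge c_2\,\uu\kappa\min\{1,s\kappa^2\}.
\]
\end{theorem}

Fragile zeros can be avoided by keeping the off-diagonal blocks out of the shifted pass, as in Algorithm~\ref{alg:new}. Table~\ref{tab:1} compares our bounds with the estimate from perturbation theory.

\begin{corollary}[Keeping every structural zero]\label{cor:5}
Let $X$ be in block triangular form. Then $\kappa_2(\bar X)\le\kappa$. If \eqref{eq:s} and \eqref{eq:k} hold for $\bar X$, the output of Algorithm~\ref{alg:new} vanishes exactly outside $\cQ$ and $\cR$, and satisfies $\omega\le6\nu$ and $\rho\le C\nu\norm{X}_2$.
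\end{corollary}

\begin{algorithm}
\caption{SCholeskyQR3 for $X$ in block triangular form}\label{alg:new}
\begin{algorithmic}[1]
\STATE compute the orthogonal factor $Q$ of $\bar X$ by SCholeskyQR3,
\STATE take $R$ as the upper triangular part of $Q^\top X$.
\end{algorithmic}
\end{algorithm}

\begin{table}[ht]
\caption{Order of the computed entries for $\norm{X}_2=1$ under \eqref{eq:s} and \eqref{eq:k}, without dimensional factors}\label{tab:1}
\centering
\begin{tabular}{||l c c||}
\hline
Positions & Perturbation theory & This work\\
\hline
outside $\cF$, any pattern & $\uu\kappa$ & $\uu$\\
robust, block triangular form & $\uu\kappa$ & $\uu$\\
fragile, block triangular form & $\uu\kappa$ & $\uu+\uu\kappa\min\{1,s\kappa^2\}$\\
\hline
\end{tabular}
\end{table}

\begin{remark}
For fixed dimensions and $\norm{X}_2=1$, the worst fragile zero stays at rounding level up to $\kappa\approx s^{-1/3}$. It grows like $\kappa^3$ up to $\kappa\approx s^{-1/2}$, and like $\kappa$ afterwards. A smaller shift thus also protects sparsity over a longer range. For \eqref{eq:ex}, the shift of \cite{GF} is exactly $1859\uu$. With this shift, $\epsilon$ of order $\uu$ and $\uu$ small enough, $|\hat r_{45}|$ is bounded below independently of $\uu$, although $\omega$ and $\rho$ are $O(\uu)$. Discarding this entry ruins the residual. Finally, \eqref{eq:mild} applies to the first three columns of \eqref{eq:ex}, which have fragile zeros. So the order in Theorem~\ref{thm:2}(b) cannot be raised for all patterns.
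\end{remark}

\subsection{Outline of this work}
Section~\ref{sec:2} collects known estimates. Section~\ref{sec:3} proves Theorems~\ref{thm:1}--\ref{thm:3} and Corollary~\ref{cor:5}. Section~\ref{sec:4} follows the rounding errors for \eqref{eq:ex} and proves Theorem~\ref{thm:4}. Section~\ref{sec:5} concludes.

\section{Some lemmas on rounding errors and perturbations}\label{sec:2}
Let $\gamma_n=n\uu/(1-n\uu)$.

\begin{lemma}[Basic rounding errors {\cite[Chapters 3, 8 and 10]{Higham}}]\label{lem:basic}
A product with inner dimension $p$ satisfies $|fl(AB)-AB|\le\gamma_p|A||B|$. If $W=MY^{-1}$ is computed by substitution with a triangular $Y\in\mathbb R^{n\times n}$, then $|\hat WY-M|\le\gamma_n|\hat W||Y|$. If Cholesky factorization of $B\in\mathbb{R}^{n\times n}$ is completed, then $|\hat Y^\top\hat Y-B|\le\gamma_{n+1}|\hat Y^\top||\hat Y|$. It is completed if $B$ is positive definite and $\lambda_{\min}(B)/\max_ib_{ii}>n\gamma_{n+1}/(1-\gamma_{n+1})$.
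\end{lemma}

\begin{lemma}[Rounding errors of CholeskyQR2 \cite{YNYF}]\label{lem:qr2}
If $8\kappa_2(\hat W)\sqrt\nu\le1$, then steps 2 and 3 of Algorithm~\ref{alg:3} are completed, $\norm{\hat W_2^\top\hat W_2-I}_2\le5/64$ and $\omega\le6\nu$.
\end{lemma}

The next lemma is a form of the standard bounds in \cite{Sun}.

\begin{lemma}[Perturbation of the orthogonal factor]\label{lem:pert}
\emph{(a)} If $\norm{M^\top M-I}_F\le0.4$ and $M=\q(M)T$, then $\norm{M-\q(M)}_F=\norm{T-I}_F\le\norm{M^\top M-I}_F$.

\emph{(b)} If $\phi=\norm{\Delta}_F/\sigma_{\min}(M)\le0.18$, then $\norm{\q(M+\Delta)-\q(M)}_F\le4\phi$.
\end{lemma}
\begin{proof}
Put $E=M^\top M-I$. For $0\le t\le1$, let $I+F$ be the Cholesky factor of $I+tE$, and let $x=\norm{F}_F$. Since $F$ is triangular and $F+F^\top+F^\top F=tE$, we have $x(\sqrt2-x)\le\norm{E}_F\le0.4$. This excludes $x=0.41$, so $x<0.41$ for all $t$ by continuity. Hence $x\le\norm{E}_F$, which is (a).

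For (b), write $M=\q(M)T$ and $N=\q(M)+\Delta T^{-1}$. Then $\q(N)=\q(M+\Delta)$, $\norm{N-\q(M)}_F\le\phi$ and $\norm{N^\top N-I}_F\le2\phi+\phi^2\le0.4$. Apply (a) to $N$.
\end{proof}

\section{Proof of Theorems \ref{thm:1}--\ref{thm:3}}\label{sec:3}
\subsection{Lemmas for the proofs}
If $k\le l$ and $U_k$ meets $U_l$, then $U_k\subseteq U_l$, because $\Gamma_k$ is a subgraph of $\Gamma_l$. We write $k\preceq l$ in this case. This is the descendant relation of the column elimination forest. We call $M\in\mathbb R^{m\times n}$ \emph{$U$-supported} if its column $j$ vanishes outside $U_j$ for every $j$. The term \emph{$V$-supported} is defined in the same way.

\begin{lemma}[Supports]\label{lem:supp}
Apply one completed pass, shifted or not, to a $U$-supported matrix $M$, in exact arithmetic or in the standard model. Then the triangular factor and its inverse vanish at $(k,l)$ unless $k\preceq l$, and the other factor is $U$-supported. In particular, $\q(M)$ is $U$-supported if $M$ has full rank. The same holds for the sets $V_j$.
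\end{lemma}
\begin{proof}
Products with zero and sums of zeros are exactly zero. For $k<l$, the Gram entry $g_{kl}$ therefore vanishes unless $k\preceq l$. In
\[
y_{kl}=\Bigl(g_{kl}-\sum_{h<k}y_{hk}y_{hl}\Bigr)/y_{kk},
\]
a nonzero product gives $U_h\subseteq U_k\cap U_l$ by induction, and so $k\preceq l$. The claim for the inverse follows since $\preceq$ is transitive. Finally, $w_l=(m_l-\sum_{k<l}w_ky_{kl})/y_{ll}$ vanishes outside $U_l$ by induction on $l$.
\end{proof}

\begin{lemma}[Blocks]\label{lem:block}
Let $X$ be in block triangular form, and let $M$ be $U$-supported with rank $n$. Then $M$ is block upper triangular, and $\q(M)=\q(\bar M)$ is block diagonal. Moreover, $\bar X=Q\bar R$, the matrix $\bar R^{-1}$ is the block diagonal part of $R^{-1}$, and $\kappa_2(\bar X)\le\kappa$.
\end{lemma}
\begin{proof}
The first $j$ columns of $X$ touch no row below $\cI(j)$, so $M$ is block upper triangular. Its diagonal blocks other than the last are square, and hence nonsingular. Therefore $M=\bar MT$, where $T$ is block upper triangular with identity diagonal blocks. This gives $\q(M)=\q(\bar M)$ and, for $M=X$, the formula $\bar X=Q\bar R$. The remaining claims hold because $R$ is triangular and taking the block diagonal part does not increase the $2$-norm.
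\end{proof}

The following estimates adapt the analyses in \cite{Shifted,GF} to \eqref{eq:s}.

\begin{lemma}[Estimates for the three passes]\label{lem:est}
Assume \eqref{eq:s}, \eqref{eq:k} and $\norm{X}_2=1$, and put $\Delta=\hat W\hat Y-X$. Then $\Delta$ is $U$-supported, the run is completed, and
\begin{gather}
\hat Y^\top\hat Y=X^\top X+sI+E,\qquad\norm{E}_F\le s/5,\label{eq:E}\\
|\Delta|\le\gamma_n|\hat W||\hat Y|,\qquad\norm{\hat W}_2\le2,\qquad\norm{\Delta}_F\lesssim\min\{n^2\uu,\sqrt{\nu s}\},\label{eq:D}\\
\omega\le6\nu,\qquad\rho\lesssim n^2\uu,\qquad\norm{\hat Q-\q(X+\Delta)}_F\lesssim\nu+n^2\uu\sqrt s\,\kappa.\label{eq:Q}
\end{gather}
\end{lemma}
\begin{proof}
The support of $\Delta$ follows from Lemma~\ref{lem:supp}. Taking traces in Lemma~\ref{lem:basic} gives $\norm{\hat Y}_F^2\le1.05(\norm{X}_F^2+ns)$. The errors of the Gram matrix, the addition of $s$ and the factorization add up to
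\[
\norm{E}_F\le1.1(m+n+2)\uu\norm{X}_F^2+1.1n(n+2)\uu s\le(0.14+1.1\nu)s .
\]
This proves \eqref{eq:E}. In particular, $\norm{X\hat Y^{-1}}_2\le1$, $\norm{\hat Y^{-1}}_2^2\le1/(0.8s)$ and $\norm{\hat Y}_2\le1.5$.

By \eqref{eq:s}, $n\uu\norm{X}_F^2\le s$. Hence $\sqrt n\gamma_n\norm{\hat Y}_F\lesssim\min\{n^2\uu,\sqrt{\nu s}\}$, and Lemma~\ref{lem:basic} gives
\[
\norm{\Delta}_F\lesssim\min\{n^2\uu,\sqrt{\nu s}\}\,\norm{\hat W}_2 .
\]
From $\hat W=(X+\Delta)\hat Y^{-1}$ we get $\norm{\hat W}_2\le1+C\sqrt\nu\norm{\hat W}_2$, and \eqref{eq:D} follows.

By \eqref{eq:k}, $\kappa\norm{\Delta}_F\lesssim\sqrt{c_0}$. For every $v$, we therefore have $\norm{(X+\Delta)v}_2\ge\norm{Xv}_2/2$, while $\norm{\hat Yv}_2^2\le(1+1.2s\kappa^2)\norm{Xv}_2^2$. Thus
\begin{equation}\label{eq:sw}
1/\sigma_{\min}(\hat W)\le2\sqrt{1+1.2s\kappa^2},
\end{equation}
and Lemma~\ref{lem:qr2} applies. The matrices $\hat W_2$ and $\hat Q$ then have bounded $2$-norm, and so do $\hat Y_2$ and $\hat Y_3$ by Lemma~\ref{lem:basic}. Each remaining substitution and triangular product has an error $O(n^2\uu)$ in the Frobenius norm. This gives $\rho\lesssim n^2\uu$ and
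\[
\hat Q\hat Y_3\hat Y_2=\hat W+\Delta',\qquad\norm{\Delta'}_F\lesssim n^2\uu .
\]
Hence $\q(\hat Q)=\q(\hat W+\Delta')$, whereas $\q(\hat W)=\q(X+\Delta)$. By \eqref{eq:sw} and \eqref{eq:k},
\[
\norm{\Delta'}_F/\sigma_{\min}(\hat W)\lesssim n^2\uu\sqrt{1+s\kappa^2}\le c_0 .
\]
Both parts of Lemma~\ref{lem:pert} now give the last bound in \eqref{eq:Q}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:1}}
In \cite{HJOD}, the structure of $R$ is read off from that of $Q$ through $R=Q^\top X$. The same can be done after rounding, because the zeros of $\hat Q$ outside the sets $U_j$ are exact.

\begin{proof}
By Lemma~\ref{lem:supp}, $\hat Q$ and $\tilde Q=\q(\hat Q)$ are $U$-supported. Write $\hat Q=\tilde QT$. Then
\[
\hat R-\tilde Q^\top X=(I-T)\hat R+\tilde Q^\top(\hat Q\hat R-X).
\]
Since $\sigma_{\min}(\hat Q)\ge\sqrt{0.6}$, we have $\norm{\hat R}_2\le1.3(\norm{X}_2+\rho)$. Lemma~\ref{lem:pert}(a) gives
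\begin{equation}\label{eq:key}
\norm{\hat Q-\tilde Q}_F\le\omega,\qquad\norm{\hat R-\tilde Q^\top X}_F\le\omega\norm{\hat R}_2+\rho\le2\tau .
\end{equation}
If $j\le l$ and $(j,l)\notin\cF$, then $\tilde q_j$ and $x_l$ have disjoint supports, so $(\tilde Q^\top X)_{jl}=0$. As $\hat R$ is upper triangular, the first bound follows. The new residual is at most $\rho+2\tau\sqrt{1.4}\le4\tau$. The last assertion is contained in Lemma~\ref{lem:est}, since the estimates are invariant under scaling.
\end{proof}

\subsection{Proof of Theorem \ref{thm:2}}
By Lemmas~\ref{lem:supp} and \ref{lem:block}, column $j$ of $\tilde Q$ vanishes outside $U_j\cap\cI(j)$. So $\tilde Q$ and $\tilde Q^\top X$ vanish at the robust zeros, and (a) follows from \eqref{eq:key}.

For (b), let $i\in(U_j\cap\cI(j))\setminus V_j$. For a fragile zero $(j,l)$ of $R$, we choose such an $i$ in $N_l$; note that $l>j$. In this subsection, constants may depend on $\cP$.

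\subsubsection{The effect of one rounding error}
Let $A=[x_1,\dots,x_{j-1}]$, and let $P$ be the orthogonal projector onto its range. Put $v=(I-P)e_i$ and $\pi=v_i=\norm{v}_2^2$. Let $\mathcal K$ be the set of columns in the component of row $i$, in the graph of the first $j$ columns of $\bar X$. Then $j\notin\mathcal K$. By Lemma~\ref{lem:block}, the range of $A$ is that of the first $j-1$ columns of $\bar X$, and it splits orthogonally along components. Hence $v$ depends only on the span of the columns $\mathcal K$ of $\bar X$, and it vanishes on $V_j$.

Consider the run in which the division producing $\hat w_{ij}$ has relative error $\uu$ and all other operations are exact. Then $\hat WY=X+\theta e_ie_j^\top$, where
\begin{equation}\label{eq:theta}
\theta=\uu\,w_{ij}y_{jj}=\uu\,e_i^\top\bigl(I-A(A^\top A+sI)^{-1}A^\top\bigr)x_j=\uu\,e_i^\top(I+AA^\top/s)^{-1}x_j .
\end{equation}
If $X+\theta e_ie_j^\top$ has full rank, the run returns its exact QR factorization. So $\hat q_j$ is the normalization of $r_{jj}q_j+\theta v$. Since $q_j$ vanishes outside $V_j$, we obtain
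\begin{equation}\label{eq:one}
\hat q_{ij}=\frac{\theta\pi}{\sqrt{r_{jj}^2+\theta^2\pi}},\qquad
\hat r_{jl}=\frac{\theta\,v^\top x_l}{\sqrt{r_{jj}^2+\theta^2\pi}} .
\end{equation}
It remains to make $r_{jj}$ small while keeping $\theta$ of order $\uu$.

\subsubsection{The choice of $X$}
Take a shortest path in $\Gamma_j$ from column $j$ to row $i$, say
\[
j,\ i_0,\ k_1,\ i_1,\ \dots,\ k_d,\ i_d=i,
\]
where the $i_t$ are rows and the $k_t<j$ are columns.

The set $\mathcal K$ is a proper subset of the columns of a strong Hall block. After row $i$ is deleted, these columns of $\bar X$ still satisfy Hall's condition and generically have full rank. So $e_i$ is generically outside their span, that is, $\pi>0$. For a zero of $R$, the coefficient of $x_{il}$ in $v^\top x_l$ is $\pi$, so $v^\top x_l$ is generically nonzero too. We can therefore fix a full-rank $X_*$ with these properties and with pattern $\cP$, whose nonzeros are positive and whose largest entry is a $1$ at $(i_0,j)$.

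Let $0<\epsilon,\mu\le1$. Multiply the rows of $X_*$ in $V_j\setminus\{i_0,\dots,i_d\}$ by $\epsilon$, and multiply the first $j-1$ columns by $\sqrt{\mu s}$. Call the result $X$. It has $c=1$, and $v$ and $v^\top x_l$ are the same as for $X_*$. With
\[
\epsilon=\frac{\kappa_2(X_*)}{K\sqrt{\mu s}},
\]
we have $\kappa\le K$. Once $\mu$ is fixed and $c_{\cP}$ is small enough, $\uu\le\epsilon\le1$.

\subsubsection{Estimating $\theta$ and $r_{jj}$}
Write $A=\sqrt{\mu s}B$ and $L=\norm{X_*}_2$, so that $\norm{B}_2,\norm{x_j}_2\le L$. For $\mu L^2<1$, \eqref{eq:theta} reads
\[
\theta=\uu\sum_{t\ge0}(-\mu)^t\,e_i^\top(BB^\top)^tx_j .
\]
The terms with $t<d$ vanish because the path is shortest. All entries are nonnegative, and the rows of the path are not scaled. Hence $e_i^\top(BB^\top)^dx_j$ is at least the product of the entries of $X_*$ along the path. The terms with $t>d$ contribute $O(\uu\mu^{d+1})$ to $\theta$. We fix $\mu$ so small that $|\theta|\asymp\uu$, uniformly in $\epsilon$ and $s$. As $\sigma_{\min}(X)\ge1/K\ge\uu/c_{\cP}$, the perturbed matrix has full rank when $c_{\cP}$ is small.

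Let $H$ be the set of rows above $\cI(j)$. The range of $A$ contains every vector supported on $H$. If $i_t\in V_j$, then $t<d$, and column $k_{t+1}$ lies in the block of $j$ and is supported on $V_j\cup H$. This column meets the path only in the rows $i_t$ and $i_{t+1}$. Thus the submatrix of $B$ with rows $i_t\in V_j$ and the corresponding columns $k_{t+1}$ is triangular and nonsingular, and it does not depend on $\epsilon$. Subtracting a fixed combination of these columns of $B$ from $x_j$ removes the entries in the rows $i_t\in V_j$. What is left is $O(\epsilon)$ on the other rows of $V_j$, and zero outside $V_j\cup H$. Therefore $r_{jj}\lesssim\epsilon$.

By \eqref{eq:one}, the computed entry is at least a constant times $\uu/\epsilon\asymp\uu\sqrt sK$. There are finitely many fragile zeros, so one $c_{\cP}$ serves for all of them. Theorem~\ref{thm:2} is proved.\qed

\subsection{Proof of Theorem \ref{thm:3}}
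We scale so that $\norm{X}_2=1$ and $\alpha=s$.

\subsubsection{Reduction to the errors at the fragile zeros}
Let $F=\bar\Delta\bar R^{-1}$, $F'=F|_{\cQ}$ and $F''=F-F'$. Then $\norm{F}_F\le\kappa\norm{\Delta}_F\lesssim\sqrt{c_0}$, and Lemma~\ref{lem:block} gives $\q(X+\Delta)=\q(Q+F)$. The matrix $Q'=\q(Q+F')$ is $V$-supported by Lemma~\ref{lem:supp}. It is within $8\norm{F''}_F$ of $\q(Q+F)$ by Lemma~\ref{lem:pert}(b). Since $Q'^\top X$ vanishes at the structural zeros of $R$, \eqref{eq:Q} and \eqref{eq:key} give
\begin{equation}\label{eq:red}
\Phi\lesssim\nu+n^2\uu\sqrt s\,\kappa+\norm{F''}_F .
\end{equation}
A nonzero entry of $F''$ has $i\in\cI(j)\setminus V_j$. With $z=R^{-1}e_j$, Lemmas~\ref{lem:supp} and \ref{lem:block} show that it equals
\begin{equation}\label{eq:F}
F_{ij}=\sum_{l\le j,\ V_l\subseteq V_j}\Delta_{il}z_l .
\end{equation}
In a nonzero term, $i\in U_l$ and $i\notin V_l$, so $(i,l)$ is a fragile zero. Since $U_l\subseteq U_j$, so is $(i,j)$. If $\Delta''$ denotes the restriction of $\Delta$ to the fragile zeros of $Q$, it follows that $\norm{F''}_F\le\kappa\norm{\Delta''}_F$.

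\subsubsection{Proof of \eqref{eq:cubic}}
We claim that
\begin{equation}\label{eq:claim}
\norm{\Delta''}_F\lesssim n^2\uu\min\{1,\sqrt n\,s\kappa^2\}.
\end{equation}
By \eqref{eq:D}, we may assume that $\sqrt n\,s\kappa^2\le1/3$. Write $\hat Y=TR$. By \eqref{eq:E}, $\norm{T^\top T-I}_F\le1.2\sqrt n\,s\kappa^2\le0.4$, and Lemma~\ref{lem:pert}(a) gives the same bound for $\norm{T-I}_F$. We have
\[
\hat Y-R=(T-I)R,\qquad\hat W-Q=\hat W(I-T)+\Delta R^{-1}.
\]
Since $\nu\le ns$ by \eqref{eq:s}, \eqref{eq:D} gives $\norm{\Delta R^{-1}}_F\lesssim\sqrt n\,s\kappa$. So both differences are $O(\sqrt n\,s\kappa^2)$ in the Frobenius norm.

The matrix $|Q||R|$ vanishes at every fragile zero $(i,l)$. Indeed, if $q_{ik}r_{kl}\ne0$, then $i\in V_k$ and $V_k$ meets $N_l$. As $i\in\cI(l)$, the columns $k$ and $l$ lie in one block. Then $V_k$ meets $V_l$, so $i\in V_k\subseteq V_l$, a contradiction. Therefore
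\[
\norm{\Delta''}_F\le\gamma_n\bigl\||\hat W||\hat Y|-|Q||R|\bigr\|_F
\le\gamma_n\bigl(\norm{\hat W-Q}_F\norm{\hat Y}_F+\sqrt n\norm{\hat Y-R}_F\bigr)\lesssim n^2\uu s\kappa^2,
\]
which proves \eqref{eq:claim}. The middle term of \eqref{eq:red} is at most $\nu$ if $s\kappa^2\le1$, and at most $n^2\uu\kappa$ in any case. This gives \eqref{eq:cubic}.

\subsubsection{Proof of \eqref{eq:mild}}
Let $(i,j)$ be fragile. By the additional hypothesis, $i\notin U_l$ whenever $l<j$ and $V_l\subseteq V_j$. So \eqref{eq:F} reduces to $F_{ij}=\Delta_{ij}z_j$.

Suppose that $k\le j$ and $\hat w_{ik}\ne0$. Then $i\in U_k$, so $k$ lies in the block of $j$. A nonzero term $\hat y_{kl}z_l$ of $(\hat Yz)_k$ has $k\le l\le j$, $i\in U_k\subseteq U_l$ and $V_l\subseteq V_j$, which forces $l=j$. Hence $\hat y_{kj}z_j=(\hat Yz)_k$, and \eqref{eq:D} gives
\[
|F_{ij}|\le\gamma_n\bigl(|\hat W|\,|\hat Yz|\bigr)_i .
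\]
Since $\norm{Xz}_2=1$ and $\norm{z}_2\le\kappa$, \eqref{eq:E} gives $\norm{\hat Yz}_2^2\le1+1.2s\kappa^2$. Summing squares over $i$ and $j$, we get $\norm{F''}_F\lesssim n^2\uu\sqrt{1+s\kappa^2}$. With \eqref{eq:red}, Theorem~\ref{thm:3} is proved.\qed

\subsection{Proof of Corollary \ref{cor:5}}
\begin{proof}
The bound for $\kappa_2(\bar X)$ is in Lemma~\ref{lem:block}. By Lemma~\ref{lem:supp}, $\hat Q$ is $V$-supported, so the upper triangular part of $fl(\hat Q^\top X)$ vanishes outside $\cR$. Lemma~\ref{lem:est} gives $\omega\le6\nu$.

Let $\hat R_0$ be the triangular factor from the run on $\bar X$. The matrix $\tilde Q=\q(\hat Q)$ is block diagonal, and all its blocks except possibly the last are square. Hence $X-\bar X$ lies in its range, and $R_1=\hat R_0+\tilde Q^\top(X-\bar X)$ is upper triangular. By \eqref{eq:Q} and \eqref{eq:key},
\[
\norm{\tilde QR_1-X}_F=\norm{\tilde Q\hat R_0-\bar X}_F\lesssim\nu\norm{X}_2 .
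\]
By \eqref{eq:key} and Lemma~\ref{lem:basic}, $fl(\hat Q^\top X)$ is then within $C\nu\norm{X}_2$ of $R_1$, and so is its upper triangular part. The bound for $\rho$ follows.
\end{proof}

\section{An example in floating-point arithmetic}\label{sec:4}
In place of numerical experiments, we follow the actual rounding errors for \eqref{eq:ex} and prove Theorem~\ref{thm:4}. The constant $c_1$ is taken sufficiently small. All implied constants are uniform in $\beta\in[3/4,1]$, which is chosen in Section~\ref{sec:grid}.

\subsection{The matrix and its first Cholesky factor}
The matrix is in block triangular form with a leading $1\times1$ block. We have $V_4=\{5,6,7\}$, $U_4=\{1,2,3,5,6,7\}$ and $N_5=\{2,4\}$, so the two positions in the theorem are fragile zeros. The factorization
\[
X=[e_1,x_2,x_3,e_7,x_5]\,\mathrm{diag}(\epsilon,1,1,\epsilon,1)\,(I+e_3e_4^\top)
\]
shows that $\kappa\asymp1/\epsilon$. Since $\norm{X}_F^2\le13$ and $11\cdot13\cdot13=1859$, \eqref{eq:s} holds. Also $\nu\alpha\kappa^2\lesssim\uu s/\epsilon^2\le c_1^2$, which gives \eqref{eq:k}. The computed shifted Gram matrix has smallest eigenvalue at least $s-100\uu$ and diagonal entries at most $4$. By Lemma~\ref{lem:basic}, its factorization is completed, so Lemma~\ref{lem:est} applies.

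Put $\eta=s/(s+\epsilon^2)\asymp\min\{1,s\kappa^2\}$. As $\eta\ge s^{1/3}/2$, the ratio $\uu/\eta$ is as small as we wish. The Gram entries $g_{12}=g_{13}=g_{14}=\epsilon$ and $g_{23}=g_{24}=1$ are computed exactly. Equal data give equal results, so
\[
\hat y_{12}=\hat y_{13}=\hat y_{14},\qquad\hat y_{23}=\hat y_{24}.
\]
The Cholesky formulas give $\hat y_{12}^2=1-\eta+O(\uu)$ and
\[
\hat y_{22}^2=1+\beta^2+\eta+O(s),\qquad
\hat y_{23}=\frac{\eta+O(\uu)}{\hat y_{22}}\asymp\eta,\qquad
\hat y_{33}^2=2+\eta-\frac{\eta^2}{\hat y_{22}^2}+O(s).
\]
In particular, $1.9\le\hat y_{33}^2\le3.1$. Subtracting the $(3,4)$ entry of \eqref{eq:E} from the $(3,3)$ entry gives $0.6s\le\hat y_{33}(\hat y_{33}-\hat y_{34})\le1.4s$. Hence
\begin{equation}\label{eq:vt}
\vartheta=1-\hat y_{34}/\hat y_{33}\in[0.19s,\,0.74s].
\end{equation}

\subsection{A rounding error that cannot be avoided}\label{sec:grid}
For the rows $i=2,3$, substitution computes $\hat w_{i1}=0$ and
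\begin{gather*}
\hat w_{i2}=fl(x_{i2}/\hat y_{22}),\qquad p_i=fl(\hat w_{i2}\hat y_{23}),\qquad\hat w_{i3}=-fl(p_i/\hat y_{33}),\\
p_i'=fl(-\hat w_{i3}\hat y_{34}),\qquad t_i=fl(p_i-p_i'),\qquad\hat w_{i4}=-fl(t_i/\hat y_{44}).
\end{gather*}
Here $p_i\asymp\eta$ and $|p_i'-(1-\vartheta)p_i|\le3\uu p_i$. The numbers $p_i$ and $p_i'$ are within a factor $2$ of each other, so $t_i=p_i-p_i'$ exactly by Sterbenz's lemma \cite[Chapter 2]{Higham}. From \eqref{eq:vt} and $s\ge1859\uu$, we get $t_i\asymp s\eta$.

Without rounding, we would have $t_3=\beta t_2$. We choose $\beta$ so that no floating-point outcome is close to this relation. Let $g\asymp\uu\eta$ be the spacing of the floating-point numbers at $p_2/2$. The four numbers $p_i$ and $p_i'$ are at least $p_2/2$, so they are integer multiples of $g$. So are $t_2$ and $t_3$. Moreover, for an absolute constant $C_1\ge1$,
\[
\frac{gs}{C_1\uu}\le t_2\le\frac{C_1gs}{\uu}.
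\]
Let $\delta$ be the largest power of two not exceeding $\uu/(2C_1s)$. Then $\uu\le\delta\le1/4$, so $\beta=1-\delta$ is an admissible floating-point number. With this choice, $g/(4C_1^2)\le\delta t_2\le g/2$. As $t_2-t_3$ is a multiple of $g$,
\begin{equation}\label{eq:grid}
|\beta t_2-t_3|=|(t_2-t_3)-\delta t_2|\ge\delta t_2\gtrsim\uu\eta .
\end{equation}

\subsection{The effect on the final factors}
Let $X'=\hat W\hat Y=X+\Delta$ and $f=\beta e_2-e_3$. The equalities between the entries of $\hat Y$ give
\[
x_4'-x_3'=\hat w_3(\hat y_{34}-\hat y_{33})+\hat w_4\hat y_{44}.
\]
For $i=2,3$, we have $\hat w_{i3}=-x_{i2}\hat y_{23}(1+O(\uu))/(\hat y_{22}\hat y_{33})$. Since $f^\top x_2=0$, it follows that $f^\top\hat w_3=O(\uu\eta)$. Therefore
\[
f^\top(x_4'-x_3')=-(\beta t_2-t_3)+O(\uu s\eta).
\]
Write $x_4'-x_3'=\epsilon e_7+h$. Then $\norm{h}_2=O(\uu)$ by \eqref{eq:D}, and $|f^\top h|\gtrsim\uu\eta$ by \eqref{eq:grid}.

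Let $P$ and $P'$ be the orthogonal projectors onto the spans of the first three columns of $X$ and $X'$. As $X'$ is $U$-supported, $x_1'$ is a multiple of $e_1$ and $P'e_7=0$. The vectors $e_1,x_2,x_3$ form a well-conditioned basis, so $\norm{P'-P}_2=O(\uu)$. Also $(I-P)e_2=\beta f/(1+\beta^2)$. The fourth column of $\q(X')$ is the normalization of $\epsilon e_7+(I-P')h$, whose norm is at most $2\epsilon$. Hence
\[
|\q(X')_{24}|\ge\frac1{2\epsilon}\Bigl(\frac{\beta|f^\top h|}{1+\beta^2}-O(\uu^2)\Bigr)\gtrsim\frac{\uu\eta}{\epsilon}.
\]

By \eqref{eq:Q}, $\hat q_{24}$ differs from this entry by $O(\uu+\uu\sqrt s/\epsilon)$. The ratio of this error to $\uu\eta/\epsilon$ is of order at most
\[
\frac{\epsilon+\sqrt s}{\eta}\le\frac{(\epsilon+\sqrt s)^3}{s}\le4\bigl(c_1^3+\sqrt{c_1}\bigr).
\]
So the later passes cannot remove it, and $|\hat q_{24}|\gtrsim\uu\eta/\epsilon$. Finally, $\hat q_{44}=0$ because $4\notin U_4$, and \eqref{eq:key} gives
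\[
\hat r_{45}=\hat q_4^\top x_5+O(\uu)=\hat q_{24}+O(\uu).
\]
The $O(\uu)$ term is negligible by the same comparison. Theorem~\ref{thm:4} is proved.\qed

\begin{remark}
Theorem~\ref{thm:1} fails in the standard model if the shifted pass is replaced by a sketch, as in randomized CholeskyQR \cite{Bal,GF2}. Delete the first row and column of \eqref{eq:ex}, keeping the numbering. The new matrix is strong Hall, and $(4,5)\notin\cF$. Let $Y$ be the triangular factor of $\Omega X$, and let the only rounding error be a relative error $\uu$ in the product $w_{22}y_{24}$. Then \eqref{eq:one} holds for $\hat r_{45}$ with
\[
r_{44}=\epsilon,\qquad v^\top x_5=\pi=\frac{\beta^2}{1+\beta^2},\qquad
|\theta|=\uu\,\frac{|\langle\Omega x_2,\Omega x_4\rangle|}{\norm{\Omega x_2}_2^2}.
\]
For a Gaussian $\Omega$ with $d\ge4$ rows and $\uu\le\epsilon\le1$, this gives $|\hat r_{45}|\gtrsim\uu\kappa/\sqrt d$ with probability bounded away from zero. In this respect, a diagonal shift preserves sparsity better than a dense sketch.
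\end{remark}

\section{Conclusions}\label{sec:5}
Under the usual conditions on $s$ and $\kappa$, the fill that SCholeskyQR3 creates outside the Cholesky pattern is at rounding level, and it can be discarded without loss of stability. In block triangular form, the zeros with such a guarantee in the standard model are exactly the robust ones. The worst fragile zero has order $\uu\kappa\min\{1,\alpha\kappa^2\}$ once this exceeds $\uu$, and Algorithm~\ref{alg:new} avoids the fragile zeros altogether.

The lower bound for an arbitrary fragile zero is proved in the standard model, whereas the one for actual floating-point arithmetic concerns the family \eqref{eq:ex}, with constants that we have not evaluated. For an order that is not block triangular, Theorem~\ref{thm:1} still applies, but we have not classified the structural zeros inside $\cF$.

\begin{thebibliography}{99}
\bibitem{Bal} O. Balabanov, Randomized Cholesky QR factorizations, arXiv:2210.09953, 2022.
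\bibitem{BMM} O. Balabanov, M. Melnichenko and M. W. Mahoney, Stable matrix-free Q-less QR via preconditioning and randomization, arXiv:2610.16101, 2026.
\bibitem{CEG} T. F. Coleman, A. Edenbrandt and J. R. Gilbert, Predicting fill for sparse orthogonal factorization, J. ACM 33 (1986), 517--532.
\bibitem{FGQ} Y. Fan, H. Guan and Z. Qiao, An improved Shifted CholeskyQR based on columns, arXiv:2408.06311, 2024.
\bibitem{Shifted} T. Fukaya, R. Kannan, Y. Nakatsukasa, Y. Yamamoto and Y. Yanagisawa, Shifted Cholesky QR for computing the QR factorization of ill-conditioned matrices, SIAM J. Sci. Comput. 42 (2020), A477--A503.
\bibitem{GH} A. George and M. T. Heath, Solution of sparse linear least squares problems using Givens rotations, Linear Algebra Appl. 34 (1980), 69--83.
\bibitem{GNP} J. R. Gilbert, E. G. Ng and B. W. Peyton, Separators and structure prediction in sparse orthogonal factorization, Linear Algebra Appl. 262 (1997), 83--97.
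\bibitem{GO} M. I. Gillespie and D. D. Olesky, Ordering Givens rotations for sparse QR factorization, SIAM J. Matrix Anal. Appl. 16 (1995), 1024--1041.
\bibitem{GF} H. Guan and Y. Fan, Shifted CholeskyQR for sparse matrices, arXiv:2410.06525 (the version with the shift based on the number of nonzeros).
\bibitem{GF2} H. Guan and Y. Fan, Analysis of randomized CholeskyQR for sparse matrices, arXiv:2506.04208, 2025.
\bibitem{HJOD} D. R. Hare, C. R. Johnson, D. D. Olesky and P. van den Driessche, Sparsity analysis of the QR factorization, SIAM J. Matrix Anal. Appl. 14 (1993), 655--669.
\bibitem{Higham} N. J. Higham, Accuracy and Stability of Numerical Algorithms, 2nd ed., SIAM, 2002.
\bibitem{LF} Y. Liu and M. Fasi, Three mixed-precision preconditioners for CholeskyQR, arXiv:2611.32915, 2026.
\bibitem{Pothen} A. Pothen, Predicting the structure of sparse orthogonal factors, Linear Algebra Appl. 194 (1993), 183--203.
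\bibitem{PF} A. Pothen and C.-J. Fan, Computing the block triangular form of a sparse matrix, ACM Trans. Math. Software 16 (1990), 303--324.
\bibitem{RTL} D. J. Rose, R. E. Tarjan and G. S. Lueker, Algorithmic aspects of vertex elimination on graphs, SIAM J. Comput. 5 (1976), 266--283.
\bibitem{Sun} J.-G. Sun, Perturbation bounds for the Cholesky and QR factorizations, BIT 31 (1991), 341--352.
\bibitem{YNYF} Y. Yamamoto, Y. Nakatsukasa, Y. Yanagisawa and T. Fukaya, Roundoff error analysis of the CholeskyQR2 algorithm, Electron. Trans. Numer. Anal. 44 (2015), 306--326.
\end{thebibliography}
\end{document}
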